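# Optimal Rigorous Perturbation Bounds for the Orthogonal Factor of the QX and QR Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farooq, Khan, Rani and Rahim gave rigorous perturbation bounds for the QX decomposition of centrosymmetric matrices. We determine exactly how far their bounds for the orthogonal factor can be improved. For every centrosymmetric $A$ of full column rank with $n\ge3$ columns and every $\delta<1$, we find the maximum of $\|\Delta Q\|_F$ over all centrosymmetric perturbations with $\|\Delta AA^\dagger\|_F\le\delta$. It is an explicit algebraic function of $\delta$ that depends only on $\lceil n/2\rceil$. We solve the same problem for the QR decomposition. The supremum over all dimensions is at most $\sqrt{2\delta\ln(1/(1-\delta))}$ and is asymptotic to this expression as $\delta\to0$ and as $\delta\to1$. The true growth is therefore the square root of the logarithm in Sun's bound. We also find the optimal dimension-free bound when only the part of $\Delta AA^\dagger$ in the range of $A$ has Frobenius norm below one. This gives all admissible constants in the norm-wise bound of Farooq et al.: their sum can be lowered from $10.74\ldots$ to $1.5008\ldots$, and no further. Their component-wise bound for $Q$ fails for rectangular matrices, and we give a sharp replacement.

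*Keywords:* QX decomposition; QR decomposition; Centrosymmetric matrix; Rigorous perturbation bounds; Optimal constants; Skew-circulant matrix.

## 1. Introduction

Write $R_n$ for the reverse identity matrix of order $n$. A matrix $A\in\mathbb R^{m\times n}$ is centrosymmetric if $R_mAR_n=A$. If it also has full column rank, it has a thin QX decomposition [2, 10]

$$A=QX. \tag{1.1}$$

Here $Q$ is centrosymmetric with $Q^TQ=I_n$, and $X$ is a centrosymmetric double-cone matrix of order $n$. We use the normalization recalled after (1.6), which makes the factors unique. For a centrosymmetric $\Delta A$, write $A+\Delta A=(Q+\Delta Q)(X+\Delta X)$ and put

$$F=\Delta AX^{-1},\qquad \alpha=\|Q^TF\|_F,\qquad \beta=\|(I_m-QQ^T)F\|_F. \tag{1.2}$$

Thus $\sqrt{\alpha^2+\beta^2}=\|F\|_F=\|\Delta AA^\dagger\|_F\le\|A^\dagger\|_2\|\Delta A\|_F$. For a multiplicative perturbation $(I_m+E)A$ we have $F=EQ$. The same notation applies to the QR decomposition, with the triangular factor in place of $X$.

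Rigorous bounds for the orthogonal QR factor go back to Stewart [11] and Sun [12]. The optimal first-order coefficient is $\sqrt2$; see [1, 5, 13]. With $\delta=\|F\|_F$ and $\eta=\|F\|_2<1$, the logarithmic bound of Sun [13] and the bound of Chang [3] (see also Chang and Li [4]) read

$$\|\Delta Q\|_F\le\sqrt2\,\frac\delta\eta\ln\frac1{1-\eta},\qquad \|\Delta Q\|_F\le\frac{\sqrt2\,\delta}{1-\eta}. \tag{1.3}$$

In terms of $\delta<1$ alone, they become $\sqrt2\ln(1/(1-\delta))$ and $\sqrt2\,\delta/(1-\delta)$.

For the QX decomposition, Lv and Zheng [9] derived first-order bounds. Farooq, Khan, Rani and Rahim [8, Theorem 2.1] then stated that

$$\|\Delta Q\|_F\le(2\sqrt2+2)\|A^\dagger\|_2\|\Delta A\|_F+(2\sqrt3+\sqrt6)\,\alpha \tag{1.4}$$

under the conditions

$$\|\Delta AA^\dagger\|_2<1,\qquad \alpha\le\sqrt{3/2}-1. \tag{1.5}$$

In (1.4) we have evaluated their factor $\inf_D\|QD^{-1}\|_2\|X^{-1}D\|_2$. The infimum is attained at $D=I_n$ and equals $\|A^\dagger\|_2$.

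Condition (1.5) is unusual, because its Frobenius norm restriction concerns only the projected perturbation $Q^TF$. Recently, Farooq [7] obtained rigorous bounds that separate the two components of $F$, under the condition $2\alpha+\|F\|_2\|F\|_F<1/2$. He also showed that the first-order coefficient $\sqrt2$ is attained for $n\ge3$. To our knowledge, the exact worst case for a perturbation of finite size has not been determined for either decomposition.

We determine it here for $\|F\|_F<1$. The answer is given by functions $\phi_p$ and $\phi_\infty$ defined below. For every centrosymmetric $A$ of full column rank with $n\ge3$ columns and every $\delta<1$,

$$\max_{\|F\|_F\le\delta}\|\Delta Q\|_F^2=\phi_{\lceil n/2\rceil}(\delta^2).$$

If we assume only $\alpha<1$ and allow any $\beta$, then

$$\|\Delta Q\|_F^2\le\phi_\infty(\alpha^2)+\beta^2\le2\alpha\ln\frac1{1-\alpha}+\beta^2 .$$

The middle expression is the best dimension-free bound for every such pair $(\alpha,\beta)$. The proofs use neither a fixed-point theorem nor integration along a path. We shift the triangular factor by a multiple of the identity, chosen according to the perturbation, and compare its trace with its determinant.

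Section 2 contains the norm-wise and component-wise results, Section 3 gives numerical examples, and Section 4 concludes. We first collect the preliminaries.

Let $P_n$ be the orthogonal matrix whose columns are, in order:

- the vectors $(e_i+e_{n+1-i})/\sqrt2$ for $i\le n/2$;
- the middle coordinate vector, if $n$ is odd;
- the vectors $(e_i-e_{n+1-i})/\sqrt2$ for $i\le n/2$.

A matrix $C\in\mathbb R^{m\times n}$ is centrosymmetric if and only if

$$P_m^TCP_n=\operatorname{diag}(C_+,C_-),\qquad C_+\in\mathbb R^{\lceil m/2\rceil\times\lceil n/2\rceil},\quad C_-\in\mathbb R^{\lfloor m/2\rfloor\times\lfloor n/2\rfloor}. \tag{1.6}$$

In this basis, (1.1) consists of the two thin QR decompositions $A_\pm=Q_\pm X_\pm$ [10]. We normalize by requiring positive diagonals in $X_\pm$, as in [7, Lemma 2.4].

Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_p$. If $Z$ and $Q$ are $q\times p$ and $Q^TQ=I_p$, then $\operatorname{tr}(Q^TZ)\le\sum_j\sigma_j(Z)$. This gives the standard inequality

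$$\|Z-Q\|_F^2\ge\sum_{j=1}^p(\sigma_j(Z)-1)^2. \tag{1.7}$$

**Definition 1.1.** For an integer $p\ge2$ and $0<r\le1$, put

$$s_p(r)=\frac{1-pr^{2p-2}+(p-1)r^{2p}}{(1+r^p)^2},\qquad f_p(r)=\frac{2p(1-r)(1-r^{p-1})}{1+r^p},\qquad \lambda_p(r)=\frac{r^{p-1}}{1+r^p}.$$

For $0\le t<1$, put

$$s_\infty(t)=t-(1-t)^2\operatorname{artanh}t,\qquad f_\infty(t)=4t\operatorname{artanh}t,\qquad \lambda_\infty(t)=\frac{1-t}2 .$$

For $2\le p\le\infty$, define $\phi_p$ on $[0,1)$ by $\phi_p(s_p(\cdot))=f_p(\cdot)$.

For example, $\phi_2(s)=4(1-\sqrt{1-s})$. For finite $p$ we also use the quantities

$$a=\frac{r^p}{1+r^p},\qquad b=\frac1{1+r^p},\qquad \lambda=\lambda_p(r)=\frac ar,\qquad \mu=br. \tag{1.8}$$

They satisfy

$$a+b=1,\quad \lambda\mu=ab,\quad \mu^p=ab^{p-1},\quad s_p=b^2+(p-1)a^2-p\lambda^2,\quad f_p=2p(1-\lambda-\mu). \tag{1.9}$$

**Lemma 1.2.** *For $2\le p\le\infty$, the function $\phi_p$ is well defined and convex, with $\phi_p(0)=0$ and $\phi_p'\ge2$. For every value of the parameter $r$ or $t$,*

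$$f_p+\frac{s-s_p}{\lambda_p}\le\phi_p(s),\qquad 0\le s<1. \tag{1.10}$$

*Moreover, $\liminf_{p\to\infty}\phi_p(s)\ge\phi_\infty(s)$ for each $s\in[0,1)$.*

*Proof.* Let $p$ be finite. Logarithmic differentiation of $\mu^p=ab^{p-1}$ with respect to $r$ gives $p\lambda\mu'=a'(b-(p-1)a)$. Hence

$$s_p'=-2a'(b-(p-1)a)-2p\lambda\lambda'=\lambda f_p'.$$

On $(0,1)$ we have $f_p'<0$, and $1/\lambda=r+r^{1-p}$ decreases to $2$. So $s_p$ decreases from $1$ to $0$, and $\phi_p'=1/\lambda$ is an increasing function of $s$ that starts at $2$.

For $p=\infty$, direct differentiation gives

$$s_\infty'=\frac{2t}{1+t}+2(1-t)\operatorname{artanh}t=\lambda_\infty f_\infty',$$

and the same conclusions follow. Inequality (1.10) says that a convex function lies above its tangents.

Finally, let $s=s_\infty(t)$, $\theta=\operatorname{artanh}t$ and $r=e^{-2\theta/p}$. Then $a=(1-t)/2$ and $b=(1+t)/2$. As $p\to\infty$,

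$$\lambda_p\to a,\qquad s_p=b^2-a^2-pa^2(r^{-2}-1)\to s,\qquad f_p=2p(1-r)\,b\,(1-r^{p-1})\to4t\theta .$$

The last assertion now follows from (1.10). ∎

**Lemma 1.3.** *For $0\le\alpha<1$,*

$$\frac{2\alpha}{2-\alpha}\ln\frac1{1-\alpha}\le\phi_\infty(\alpha^2)\le2\alpha\ln\frac1{1-\alpha}. \tag{1.11}$$

*Proof.* We may assume $\alpha>0$. Write $\alpha^2=s_\infty(t)$, $\theta=\operatorname{artanh}t$, $v=1-\alpha$ and $L=-\ln v$. Since $\theta\ge t$,

$$\alpha^2\le t^2(2-t)\le\frac{4t^2}{(1+t)^2}.$$

Thus $t\ge\alpha/(2-\alpha)$. The lower bound follows, because $f_\infty$ increases and $2\operatorname{artanh}(\alpha/(2-\alpha))=L$.

The same inequality shows that $w=v(1+t)/(1-t)\ge1$. We have $2\theta=L+\ln w$ and $t=(w-v)/(w+v)$. Using $(1-t)^2\theta=t-\alpha^2$, we obtain

$$\tfrac12\phi_\infty(\alpha^2)=(1+t)\theta+\frac{\alpha^2-t}{1-t}=\frac{w(L+\ln w)}{w+v}+1-\frac{(1+\alpha)(w+v)}2 .$$

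The inequality $\ln z\le(z-1/z)/2$, valid for $z\ge1$, gives both $w\ln w\le(w^2-1)/2$ and $L\le\alpha/\sqrt v$. With $y=w-\alpha>0$, it follows that

$$
\begin{aligned}
(w+v)\Big(\alpha L-\tfrac12\phi_\infty(\alpha^2)\Big)&=-vLy-w\ln w-(y+1)+\frac{1+\alpha}2(y+1)^2\\
&\ge\frac\alpha2(y^2+v)-vLy\ \ge\ y\,(\alpha\sqrt v-vL)\ \ge\ 0 .
\end{aligned}
$$

This proves the upper bound. ∎

## 2. Optimal Rigorous Perturbation Bounds

We treat in turn perturbations with $\|F\|_F<1$, perturbations with $\alpha<1$, and component-wise perturbations. All the upper bounds rest on the following lemma. For $\lambda,\mu>0$, define

$$h(x)=(x-1)^2+2\lambda\mu\Big(1+\ln\frac x\mu\Big)+\lambda^2-2\lambda,\qquad x>0 .$$

If $0<a\le b$, $a+b=1$ and $ab=\lambda\mu$, then $h'(x)=2(x-a)(x-b)/x$. Consequently,

$$h(x)\ge h(b)\quad\text{for all }x\ge a. \tag{2.1}$$

**Lemma 2.1.** *Let $Q,\widetilde Q\in\mathbb R^{q\times p}$ have orthonormal columns, and let $Q+F=\widetilde QU$ with $U$ upper triangular. Put $d=\|\widetilde Q-Q\|_F^2$ and $V=Q^T\widetilde Q$, and define $\alpha,\beta$ from $Q$ and $F$ as in (1.2). Let $\lambda,\mu>0$, and suppose that $Y=U-\lambda I_p$ has positive diagonal. Then*

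$$\|F\|_F^2-\lambda d\ge\sum_{j=1}^ph(\sigma_j(Y)). \tag{2.2}$$

*If in addition $\mu=1-\lambda$ and $V$ is nonsingular, then*

$$\alpha^2-\lambda(d-\beta^2)\ge\sum_{j=1}^ph(\sigma_j(VY)). \tag{2.3}$$

*Proof.* We have $F=(\widetilde QY-Q)+\lambda\widetilde Q$ and $d=2p-2\operatorname{tr}V$. Expanding $\|F\|_F^2$ gives

$$\|F\|_F^2-\lambda d=\|\widetilde QY-Q\|_F^2+2\lambda\operatorname{tr}Y+p(\lambda^2-2\lambda). \tag{2.4}$$

Apply $x\ge\mu(1+\ln(x/\mu))$ to the diagonal entries of $Y$. Since $Y$ is triangular,

$$\operatorname{tr}Y\ge\mu\,(p+\ln\det Y-p\ln\mu). \tag{2.5}$$

Now (2.2) follows from (2.4), (2.5), $\det Y=\prod_j\sigma_j(Y)$, and (1.7) with $Z=\widetilde QY$.

For (2.3), let $\Pi=I_q-QQ^T$ and $\gamma=\|\Pi\widetilde Q\|_F$, so that $\gamma^2=p-\|V\|_F^2$. Splitting $\widetilde QY-Q$ into its two orthogonal components and using (1.7), we get

$$\|\widetilde QY-Q\|_F^2=\|VY-I_p\|_F^2+\|\Pi F-\lambda\Pi\widetilde Q\|_F^2\ge\sum_j(\sigma_j(VY)-1)^2+(\beta-\lambda\gamma)^2 .$$

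Also $2\ln|\det V|\le\sum_j(\sigma_j(V)^2-1)=-\gamma^2$, and therefore

$$\ln\det Y\ge\sum_j\ln\sigma_j(VY)+\frac{\gamma^2}2 .$$

Substituting these two estimates into (2.4) and (2.5) yields

$$\alpha^2+\beta^2-\lambda d\ge\sum_jh(\sigma_j(VY))+(\beta-\lambda\gamma)^2+\lambda(1-\lambda)\gamma^2 .$$

The last two terms add up to $(1-\lambda)\beta^2+\lambda(\beta-\gamma)^2\ge(1-\lambda)\beta^2$, which proves (2.3). ∎

### 2.1. The Exact Bound in Each Dimension

We begin with the QR decomposition.

**Theorem 2.2.** *Let $A\in\mathbb R^{q\times p}$ have full column rank, where $p\ge2$, and let $0\le\delta<1$. Let $Q$ be the orthogonal factor of its thin QR decomposition, normalized so that the triangular factor has positive diagonal. Then*

$$\max\big\{\|\Delta Q\|_F^2:\ \|\Delta AA^\dagger\|_F\le\delta\big\}=\phi_p(\delta^2).$$

*Proof.* Write $A=QT$ and $F=\Delta AT^{-1}$. Since $\|F\|_F<1$, the matrix $Q+F$ has full column rank. Its QR decomposition is $Q+F=\widetilde QU$, where $\widetilde Q=Q+\Delta Q$ and $U$ has positive diagonal.

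*Upper bound.* With $a$ and $\lambda$ as in (1.8), consider the continuous function

$$g(r)=\sigma_p\big(U-\lambda(r)I_p\big)-a(r),\qquad 0\le r\le1 .$$

We have $g(0)=\sigma_p(U)>0$. Fix $r$ to be the smallest zero of $g$, or $r=1$ if there is none.

On $[0,r]$ the matrix $U-\lambda(\cdot)I_p$ is nonsingular, so its diagonal entries never change sign. Hence $Y=U-\lambda(r)I_p$ has positive diagonal. All its singular values are at least $a$. Moreover, either $\sigma_p(Y)=a$, or $r=1$ and $a=b$. In both cases (2.1), (2.2) and (1.9) give

$$
\begin{aligned}
\|F\|_F^2-\lambda d&\ge h(a)+(p-1)h(b)\\
&=b^2+(p-1)a^2+2p\lambda\mu+p\lambda^2-2p\lambda\\
&=s_p(r)-\lambda f_p(r).
\end{aligned}
$$

The logarithms cancel because $\mu^p=ab^{p-1}$. By (1.10),

$$\|\Delta Q\|_F^2=d\le f_p(r)+\frac{\delta^2-s_p(r)}\lambda\le\phi_p(\delta^2).$$

*Attainment.* Now choose $r\in(0,1]$ with $s_p(r)=\delta^2$. Let $S$ be the skew-circulant shift, defined by $Se_j=e_{j+1}$ for $j<p$ and $Se_p=-e_1$. It is orthogonal and $S^p=-I_p$, so $(I_p-rS)^{-1}=b\sum_{k=0}^{p-1}r^kS^k$. Put

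$$V_r=(rI_p-S)(I_p-rS)^{-1}=(\lambda+\mu)I_p-b(1-r^2)\sum_{k=1}^{p-1}r^{k-1}S^k. \tag{2.6}$$

This matrix is orthogonal, because $(rI_p-S)^T(rI_p-S)=(I_p-rS)^T(I_p-rS)$.

Let $U_r$ be the upper triangular part of $V_r^T$, including the diagonal. Its diagonal entries equal $\lambda+\mu>0$. The norm $\|V_rU_r-I_p\|_F=\|U_r-V_r^T\|_F$ is that of the strictly upper triangular part of $V_r$. The matrix $S^k$ has exactly $k$ nonzero entries above the diagonal, all equal to $-1$, and different powers have disjoint supports. Therefore

$$\|V_rU_r-I_p\|_F^2=b^2(1-r^2)^2\sum_{k=1}^{p-1}kr^{2k-2}=s_p(r),\qquad \|V_r-I_p\|_F^2=2p(1-\lambda-\mu)=f_p(r).$$

Take $\Delta A=Q(V_rU_r-I_p)T$. Then $A+\Delta A=(QV_r)(U_rT)$ is the normalized QR decomposition. Hence $\|\Delta AA^\dagger\|_F=\delta$ and $\|\Delta Q\|_F^2=\phi_p(\delta^2)$. ∎

**Theorem 2.3.** *Let $A\in\mathbb R^{m\times n}$ be centrosymmetric of full column rank, with $n\ge3$ and QX decomposition (1.1). Put $l=\lceil n/2\rceil$. For $0\le\delta<1$,*

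$$\max\big\{\|\Delta Q\|_F^2:\ \Delta A\text{ centrosymmetric},\ \|\Delta AA^\dagger\|_F\le\delta\big\}=\phi_l(\delta^2).$$

*Proof.* Use (1.6) and put $\delta_\pm=\|F_\pm\|_F$, so that $\delta_+^2+\delta_-^2\le\delta^2$. The block $A_+$ has $l$ columns. If $A_-$ has only $l-1$, replace $A_-$ and $\Delta A_-$ by $\operatorname{diag}(A_-,1)$ and $\operatorname{diag}(\Delta A_-,0)$. This changes neither $\delta_-$ nor $\|\Delta Q_-\|_F$.

A convex function that vanishes at zero is superadditive. Theorem 2.2 therefore gives

$$\|\Delta Q\|_F^2\le\phi_l(\delta_+^2)+\phi_l(\delta_-^2)\le\phi_l(\delta^2).$$

Equality holds for $\Delta A_+=Q_+(V_rU_r-I_l)X_+$ and $\Delta A_-=0$, where $s_l(r)=\delta^2$. ∎

**Remark 2.4.** Both upper bounds remain valid with $\delta=\|A^\dagger\|_2\|\Delta A\|_F<1$, and they are then attained when $A$ has orthonormal columns. Since $\phi_l(\delta^2)\to2l$ as $\delta\to1$, no dimension-free bound in terms of $\delta$ alone exists for $\delta\ge1$.

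### 2.2. Bounds under a Condition on the Projected Perturbation

We now restrict only $Q^TF$, as in the second condition of (1.5).

**Theorem 2.5.** *Let $A\in\mathbb R^{m\times n}$ be centrosymmetric of full column rank, let $\Delta A$ be centrosymmetric, and define $\alpha,\beta$ by (1.2). If $\alpha<1$, then $A+\Delta A$ has a unique normalized QX decomposition, and*

$$\|\Delta Q\|_F^2\le\phi_\infty(\alpha^2)+\beta^2\le2\alpha\ln\frac1{1-\alpha}+\beta^2. \tag{2.7}$$

*For every $\alpha\in[0,1)$ and $\beta\ge0$, the middle expression is the supremum of $\|\Delta Q\|_F^2$ over all $m,n,A,\Delta A$ with these values of $\alpha$ and $\beta$. The same statements hold for the QR decomposition of general matrices of full column rank.*

*Proof.* The matrix $Q^T(A+\Delta A)X^{-1}=I_n+Q^TF$ is nonsingular, so $A+\Delta A$ has full column rank. After the change of basis (1.6), we have $Q+F=\widetilde QU$ with $U$ upper triangular with positive diagonal. For the QR decomposition, no change of basis is needed. Since $VU=I_n+Q^TF$, the matrix $V=Q^T\widetilde Q$ is nonsingular.

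*Upper bound.* The function $x\mapsto\sigma_n(V(U-xI_n))-x$ is positive at $0$. Let $\lambda$ be its smallest zero in $(0,1/2]$, or $\lambda=1/2$ if there is none. As in Theorem 2.2, the matrix $Y=U-\lambda I_n$ has positive diagonal.

Put $a=\lambda$, $b=\mu=1-\lambda$ and $t=1-2\lambda$. Then

$$h(b)=0,\qquad h(a)=t-(1-t^2)\operatorname{artanh}t=s_\infty(t)-\lambda f_\infty(t).$$

All singular values of $VY$ are at least $a$, and the smallest equals $a$ unless $a=b$. Thus (2.1) and (2.3) give $\alpha^2-\lambda(d-\beta^2)\ge h(a)$. By (1.10),

$$d-\beta^2\le f_\infty(t)+\frac{\alpha^2-s_\infty(t)}{\lambda}\le\phi_\infty(\alpha^2).$$

The second inequality in (2.7) is Lemma 1.3.

*Sharpness.* Let $n=2l\ge4$ and $m=2n$, and take any centrosymmetric $A$ of full column rank. The block $Q_-$ is $2l\times l$. Choose $Q_-^\perp$ so that $[Q_-,Q_-^\perp]$ is orthogonal. With $s_l(r)=\alpha^2$, define $\Delta A=FX$ by

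$$F_+=Q_+(V_rU_r-I_l),\qquad F_-=\frac\beta{\sqrt l}\,Q_-^\perp. \tag{2.8}$$

This perturbation has the prescribed $\alpha$ and $\beta$. The perturbed orthogonal factor of the second block is $(Q_-+F_-)/\sqrt{1+\beta^2/l}$, so

$$\|\Delta Q\|_F^2=\phi_l(\alpha^2)+2l\Big(1-\frac1{\sqrt{1+\beta^2/l}}\Big).$$

By Lemma 1.2 and the upper bound just proved, this tends to $\phi_\infty(\alpha^2)+\beta^2$ as $l\to\infty$. The block diagonal forms of these matrices give the same example for the QR decomposition. ∎

**Remark 2.6.** Taking $\beta=0$ in the proof shows that $\sup_p\phi_p=\lim_p\phi_p=\phi_\infty$. By (1.11) and $\phi_\infty'\ge2$, the worst value of $\|\Delta Q\|_F$ over all dimensions for $\|F\|_F\le\delta$ is asymptotic to $\sqrt{2\delta\ln(1/(1-\delta))}$, both as $\delta\to0$ and as $\delta\to1$. The ratio of $\sqrt2\ln(1/(1-\delta))$ to the true worst case is therefore unbounded.

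We can now list all constants that may be used in a bound of the form (1.4).

**Corollary 2.7.** *Fix $0<\alpha_0<1$ and put $c(\alpha_0)=\sqrt{\phi_\infty(\alpha_0^2)}/\alpha_0$. The inequality*

$$\|\Delta Q\|_F\le c_1\|A^\dagger\|_2\|\Delta A\|_F+c_2\|Q^T\Delta AX^{-1}\|_F$$

*holds in all dimensions, for all centrosymmetric $A$ of full column rank and all centrosymmetric $\Delta A$ with $\|\Delta AA^\dagger\|_2<1$ and $\alpha\le\alpha_0$, if and only if*

$$c_1\ge1\quad\text{and}\quad c_1+c_2\ge c(\alpha_0).$$

*For such constants, the hypothesis $\|\Delta AA^\dagger\|_2<1$ can be omitted.*

*Proof.* Write $c=c(\alpha_0)$, and note that $c\ge\sqrt2$. Convexity gives $\phi_\infty(\alpha^2)\le c^2\alpha^2$ for $\alpha\le\alpha_0$. If the two conditions hold, then (2.7), the triangle inequality in $\mathbb R^2$, and $\alpha\le\|F\|_F$ give

$$\|\Delta Q\|_F\le\sqrt{c^2\alpha^2+\beta^2}\le\|F\|_F+(c-1)\alpha\le c_1\|F\|_F+c_2\alpha .$$

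It remains to use $\|F\|_F\le\|A^\dagger\|_2\|\Delta A\|_F$.

For the converse, use (2.8) with $X=I_n$ and let $l\to\infty$. The choice $(\alpha,\beta)=(0,1/2)$ forces $c_1\ge1$. The choice $(\alpha,\beta)=(\alpha_0,0)$ forces $c_1+c_2\ge c$. In both cases $\|\Delta AA^\dagger\|_2\le\|F\|_F<1$. ∎

**Remark 2.8.** Under (1.5), the optimal sum is $c(\sqrt{3/2}-1)=1.5008\ldots$, whereas the constants in (1.4) add up to $10.74\ldots$. The argument in [8] bounds $\|\Delta Q\|_F$ by $\|Q^T\Delta Q\|_F$, which is not valid in general when $m>n$. Corollary 2.7 shows that (1.4) is nevertheless true in that case.

**Remark 2.9.** The method also applies when only the spectral norm is small. Suppose that $\eta_0=\|Q^TF\|_2<1$, with no restriction on $\alpha$ or $\beta$, and take $\lambda=(1-\eta_0)/2$. For $0\le x\le\lambda$,

$$\sigma_n(V(U-xI_n))\ge1-\eta_0-x\ge\lambda .$$

So Lemma 2.1 applies, and by (2.1) every term on the right of (2.3) is nonnegative. Hence

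$$\|\Delta Q\|_F^2\le\frac{2\alpha^2}{1-\eta_0}+\beta^2 .$$

This improves the second bound in (1.3). We do not claim that it is optimal. Bounds that use the spectral norm, such as this one and (1.3), can be smaller than (2.7) when $\|F\|_2$ is much smaller than $\|F\|_F$.

### 2.3. Component-wise Perturbation

As in [8], and following the QR analyses of Zha [14] and Chang and Paige [6], suppose that

$$|\Delta A|\le\epsilon K|A|,\qquad K\in\mathbb R^{m\times m},\quad 0\le k_{ij}\le1. \tag{2.9}$$

With $\operatorname{cond}(X)=\||X||X^{-1}|\|_2$, put

$$\hat\alpha=\epsilon\,\||Q^T|K|Q|\|_F\operatorname{cond}(X),\qquad \hat\delta=\epsilon\,\|K|Q|\|_F\operatorname{cond}(X).$$

The bound stated in [8, Section 2.3] is

$$\|\Delta Q\|_F\le(\sqrt6+2+2\sqrt2+2\sqrt3)\,\hat\alpha. \tag{2.10}$$

**Theorem 2.10.** *Let $A$ be centrosymmetric of full column rank, and let $\Delta A$ be centrosymmetric and satisfy (2.9) with $\hat\alpha<1$. Then $A+\Delta A$ has a unique normalized QX decomposition, and*

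$$\|\Delta Q\|_F^2\le\phi_\infty(\hat\alpha^2)-\hat\alpha^2+\hat\delta^2. \tag{2.11}$$

*For each pair $\hat\alpha\in[0,1)$, $\hat\delta\ge\hat\alpha$, this is the best dimension-free bound. If $m=n\ge3$, then also*

$$\|\Delta Q\|_F^2\le\phi_{\lceil n/2\rceil}(\hat\alpha^2), \tag{2.12}$$

*and equality occurs for every such $n$ and every $\hat\alpha\in[0,1)$.*

*Proof.* From $|F|\le\epsilon K|Q||X||X^{-1}|$ we get $\alpha\le\hat\alpha$ and $\|F\|_F\le\hat\delta$. Theorem 2.5 gives

$$\|\Delta Q\|_F^2\le\phi_\infty(\alpha^2)-\alpha^2+\|F\|_F^2 .$$

Since $\phi_\infty(s)-s$ increases, (2.11) follows. If $m=n$, then $\|F\|_F=\alpha$, and Theorem 2.3 gives (2.12).

For sharpness, take $A=I_n$ in the square case, and $A=[e_1,\dots,e_l,e_{m-l+1},\dots,e_m]$ when $n=2l$ and $m=2n$. Then $Q=A$ and $X=I_n$. Given a centrosymmetric $\Delta A\ne0$, put

$$\epsilon=\max_{i,j}|(\Delta A)_{ij}|,\qquad K=|\Delta A|A^T/\epsilon .$$

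Then (2.9) holds with equality, $\hat\alpha=\alpha$ and $\hat\delta=\|F\|_F$. The extremal perturbation of Theorem 2.3 gives equality in (2.12). The perturbations (2.8) with $\beta^2=\hat\delta^2-\hat\alpha^2$ approach equality in (2.11). ∎

**Remark 2.11.** For square matrices and $\hat\alpha\le\sqrt{3/2}-1$, the best constant in (2.10) is again $1.5008\ldots$. For rectangular matrices no constant works. In $\mathbb R^{4\times2}$, take

$$A=[e_1,e_4],\qquad \Delta A=\epsilon\,[e_2,e_3],\qquad K=e_2e_1^T+e_3e_4^T,\qquad 0<\epsilon<1 .$$

Here $Q^T\Delta A=0$ and $|Q^T|K=0$. So the smallness hypotheses of [8] hold and $\hat\alpha=0$. However,

$$\|\Delta Q\|_F^2=4\big(1-(1+\epsilon^2)^{-1/2}\big)>0 .$$

## 3. Numerical Examples

**Example 3.1.** For $p=3$ and $r=1/2$, formula (2.6) gives

$$V_r=\frac13\begin{bmatrix}2&1&2\\-2&2&1\\-1&-2&2\end{bmatrix},\qquad U_r=\frac13\begin{bmatrix}2&-2&-1\\0&2&-2\\0&0&2\end{bmatrix},\qquad G=V_rU_r-I_3=-\frac19\begin{bmatrix}5&2&0\\4&1&0\\2&2&0\end{bmatrix}.$$

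Take $A=I_6$ and

$$\Delta A=\frac12\begin{bmatrix}G&GR_3\\R_3G&R_3GR_3\end{bmatrix}.$$

Then $\|\Delta A\|_F^2=2/3$ and $\|\Delta Q\|_F^2=2=\phi_3(2/3)$. By Theorem 2.3, no centrosymmetric perturbation of this size moves the orthogonal factor of $I_6$ further.

**Example 3.2.** Table 1 evaluates the formulas above. Its last two columns are the bounds (1.3) expressed through $\delta$ alone. At these four values of $\delta$, the closed form of Lemma 1.3 exceeds the dimension-free optimum by less than $0.6\%$.

*Table 1. Worst-case values and upper bounds for $\|\Delta Q\|_F$ when $\|\Delta AA^\dagger\|_F\le\delta$.*

| $\delta$ | Exact, $n=3,4$ | Supremum over $n$ | $\sqrt{2\delta\ln\frac1{1-\delta}}$ | $\sqrt2\ln\frac1{1-\delta}$ | $\frac{\sqrt2\,\delta}{1-\delta}$ |
|---|---|---|---|---|---|
| $\sqrt{3/2}-1$ | 0.320 | 0.337 | 0.338 | 0.360 | 0.410 |
| 0.5 | 0.732 | 0.828 | 0.833 | 0.980 | 1.414 |
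| 0.9 | 1.502 | 2.030 | 2.036 | 3.256 | 12.728 |
| 0.99 | 1.854 | 3.018 | 3.020 | 6.513 | 140.007 |

## 4. Conclusion

For perturbations with $\|\Delta AA^\dagger\|_F<1$, we have found the exact worst-case change of the orthogonal factor. The result covers every QX decomposition with at least three columns and every QR decomposition with at least two, in both cases for full column rank. When only the projected perturbation has Frobenius norm below one, the optimal dimension-free bound is $\phi_\infty(\alpha^2)+\beta^2$ for $\|\Delta Q\|_F^2$. This settles the best constants in the norm-wise bound (1.4) of [8] and gives a sharp replacement for the component-wise bound (2.10). Two refinements are not resolved here: the exact worst case for prescribed $(\alpha,\beta)$ in a fixed dimension, and the exact worst case when both $\|F\|_F$ and $\|F\|_2$ are prescribed.
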